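\documentclass[11pt,reqno,oneside]{amsart}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[a4paper,total={6in,9.1in}]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{condition}[theorem]{Condition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}

\title{A Short Convergence Proof for the Stochastic Moving Anchor Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Anchoring accelerates extragradient methods for saddle point problems. Alcala, Chow and Sunkula stated an $O(1/k^2)$ bound on the squared gradient norm for a stochastic method whose anchor moves. We give a short, self-contained proof of this bound in expectation. The idea is to lower the factor $k+2$ in the leading weight of the Lyapunov functional to $k+\frac32$. The central estimate then follows from Young's inequality and the parallelogram law. We recover the stated constants after restoring a missing square in one hypothesis. Without that hypothesis, only the variance term changes, by a factor of two. An example shows that the expectation cannot be removed.
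\end{abstract}

\maketitle

\section{Introduction}

For a smooth convex-concave problem
\begin{equation}\label{problem}
\min_{x\in\mathbb{R}^n}\max_{y\in\mathbb{R}^m} f(x,y),
\end{equation}
the extra anchored gradient method with varying steps (EAG-V) of Yoon and Ryu \cite{YR} reduces the squared gradient norm at the optimal rate $O(1/k^2)$. It adds to the extragradient step \cite{Kor} a pull toward the initial point, as in Halpern's iteration \cite{Hal}. Alcala, Chow and Sunkula allowed this anchor to move \cite{ACS23}, and later allowed every gradient to be sampled \cite{ACS25}. Their main result, \cite[Theorem 4.9]{ACS25}, says that sampling only adds a weighted sum of variances to the numerator of the deterministic bound. It rests on a Lyapunov computation several pages long.

This paper makes the following contributions.
\begin{enumerate}
\item We prove that bound in expectation, for the same algorithm and parameter range and with the same constants (Theorem \ref{main}). The long computation is replaced by Lemma \ref{descent}, which also avoids two invalid steps in the original argument (Section \ref{discussion}).
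\item The bound is printed in \cite{ACS25} without an outer expectation. We show that it can fail with positive probability (Proposition \ref{example}), so the expectation is needed. The rate $O(1/k^2)$ does hold almost surely, with a random constant.
\end{enumerate}

One hypothesis needs a comment. In \cite{ACS25} the Lipschitz constants $R_i$ of the sampled operators are tied to the constant $R$ by $R=\sqrt{\sum R_i}$. This formula is not preserved when $f$ is rescaled, and we take it to be a misprint for $R=\sqrt{\sum R_i^2}$. If the hypothesis is read as printed, or deleted altogether, our proof gives the same bound with the sum of variances doubled. We do not prove the undoubled bound in that generality.

\section{Literature Review}

\subsection{Stochastic Anchored Algorithms}
The closest predecessor of \cite{ACS25} is the work of Lee and Kim \cite[Theorem 6.1]{LK21}, who bound the expected squared gradient norm of a different anchored method, with fixed anchor and step size $1/R$. Our estimate \eqref{centering} for the correlation between a sample and the next gradient comes from their analysis, by way of \cite{ACS25}. Other work controls the noise by changing the algorithm, for example through variance reduction \cite{CSGD,LK26} or dual anchoring \cite{YL}. We know of no other proof of the theorem considered here.

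\subsection{Analyses of Extragradient and Halpern Variants}
Functionals that combine a squared gradient norm with an inner product against the displacement from the anchor appear in \cite{RYY,Dia,YR}. The additional term for a moving anchor is due to \cite{ACS23}. We keep this form of the functional. We also follow \cite{YR,LK21} in our use of monotonicity, and \cite{ACS23,ACS25} in the anchor step, the final lower bound, and the use of a supermartingale. What is new is the weight \eqref{weight} and the resulting estimate \eqref{key}. Other approaches to deterministic anchored methods, with different update rules, are developed in \cite{BC,Chen}.

\section{Preliminaries}

\subsection{Notation}
We write $z=(x,y)$ and $N=n+m\ge2$. The saddle operator of \eqref{problem} is $G=(\nabla_xf,-\nabla_yf)$. We use only that $G$ is $R$-Lipschitz, has a zero $z^*$, and is monotone, meaning that $\langle G(z)-G(z'),z-z'\rangle\ge0$ for all $z,z'$.

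\subsection{Parameters of Moving Anchor EAG-V}
The step sizes are those of \cite{YR}:
\begin{equation}\label{alpha}
\alpha_{k+1}=\alpha_k\Big(1-\frac{\tau_k}{(k+1)(k+3)}\Big),
\qquad\text{where}\quad q_k=\alpha_kR,\quad \tau_k=\frac{q_k^2}{1-q_k^2}.
\end{equation}
The anchor is governed by $c_0>0$ and by numbers $\delta_k>0$ with $\sum_k\log(1+\delta_k)<\infty$. We set $c_{k+1}=c_k/(1+\delta_k)$, and denote the limits of $\alpha_k$ and $c_k$ by $\alpha_\infty$ and $c_\infty$.

\section{The Stochastic Moving Anchor}

The algorithm samples from operators $G_1,\dots,G_N$, on which \cite{ACS25} places three assumptions.
\begin{enumerate}
\item The samples are unbiased: $\frac1N\sum_iG_i=G$.
\item For every $z$ we have $\frac1N\sum_i\|G_i(z)\|^2\le C_G(z)\|G(z)\|^2$, where $1\le C_G(z)\le N$.
\item Each $G_i$ is $R_i$-Lipschitz, and $R^2=\sum_iR_i^2$.
\end{enumerate}
Put $K=N\sup_zC_G(z)$ and $\Var(z)=\frac1N\sum_i\|G_i(z)-G(z)\|^2$.

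Assumptions (1) and (2) are in force throughout. Assumption (3) is used only to see that $G$ has the Lipschitz constant $\frac1N\sum_iR_i\le R/\sqrt N\le R/\sqrt2$. To keep track of it, set $\vartheta=1$ if (3) holds and $\vartheta=2$ otherwise. In both cases
\begin{equation}\label{lip}
G\text{ is }R\sqrt{\vartheta/2}\text{-Lipschitz}.
\end{equation}
The remaining hypothesis of \cite{ACS25} serves only to make the variances summable.

\begin{condition}\label{decay}
There are constants $C_1,C_2>0$ such that, for every $k$,
\begin{align*}
(C_G(z^k)-1)\|G(z^k)\|^2&\le C_1/(k+1)^4,\\
\E\big[(C_G(z^{k+1/2})-1)\|G(z^{k+1/2})\|^2\,\big|\,\bar z^k,z^k\big]&\le C_2/(k+1)^4.
\end{align*}
\end{condition}

Let the indices $i_k^1,i_k^2,i_k^3$, $k\ge0$, be independent and uniform on $\{1,\dots,N\}$. The \textbf{stochastic EAG-V with moving anchor} starts from $\bar z^0=z^0$ and
\[
0<\alpha_0<\min\Big\{\frac{3}{4R\sqrt K},\frac1{\sqrt2R}\Big\},
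\]
and iterates
\begin{align}
z^{k+1/2}&=z^k+\frac{\bar z^k-z^k}{k+2}-\alpha_kG_{i_k^1}(z^k),\label{half}\\
z^{k+1}&=z^k+\frac{\bar z^k-z^k}{k+2}-\alpha_kG_{i_k^2}(z^{k+1/2}),\label{full}\\
\bar z^{k+1}&=\bar z^k+\tilde\gamma_{k+1}G_{i_k^3}(z^{k+1}),
\qquad\tilde\gamma_{k+1}=\frac{k+2}{c_{k+1}K(1+1/\delta_k)}.\label{anchor}
\end{align}
Each iterate takes finitely many values, so all expectations exist. We write $\E_k$ for expectation given the indices drawn before iteration $k$, and define
\[
W_k=\alpha_k^2R\Big((k+1)(k+2)\Var(z^k)+(k+2)^2\,\E_k\Var(z^{k+1/2})\Big),
\qquad \operatorname{sum}(k-1)=\sum_{j=0}^{k-1}W_j.
\]
This is the sum in \cite[Theorem 4.9]{ACS25}, with the values $A_k=\frac{\alpha_k}2(k+1)(k+2)$ and $\beta_k=\frac1{k+2}$ substituted. In place of $A_k$, our functional has the leading weight
\begin{equation}\label{weight}
a_k=\frac{\alpha_k}2\Big((k+1)\big(k+\tfrac32\big)+\tau_k\Big).
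\end{equation}

\begin{lemma}[Step Sizes and Weights]\label{steps}
The sequence $\alpha_k$ decreases to $\alpha_\infty\ge(1-\frac34\tau_0)\alpha_0>0$. For all $k$,
\[
q_k^2\le\tfrac13,\qquad\tau_k\le\tfrac12,\qquad a_{k+1}\le\tfrac{\alpha_k}2(k+2)\big(k+\tfrac52\big).
\]
\end{lemma}

\begin{proof}
Since $K\ge N\ge2$, we have $q_0^2<\frac9{32}<\frac13$, so $\tau_0<\frac12$. By induction the factors in \eqref{alpha} lie in $(0,1)$, and $\alpha_k,q_k,\tau_k$ decrease. The product of these factors is at least $1-\tau_0\sum_k\frac1{(k+1)(k+3)}=1-\frac34\tau_0$. Finally, $P=(k+2)(k+\frac52)$ exceeds $(k+1)(k+3)$, so \eqref{alpha} gives $2a_{k+1}/\alpha_k\le P-\tau_k+\tau_{k+1}\le P$.
\end{proof}

\begin{lemma}[Shifted Lyapunov Functional]\label{descent}
The functional
\[
U_k=a_k\|G(z^k)\|^2+(k+1)\langle G(z^k),z^k-\bar z^k\rangle+c_k\|\bar z^k-z^*\|^2
\]
satisfies $\E_kU_{k+1}\le U_k+\vartheta W_k$.
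\end{lemma}

\begin{proof}
Put $t=k+2$ and $\gamma=\tilde\gamma_{k+1}$, and drop the subscript from $\alpha_k,q_k,\tau_k$. Let $g,h,g_+$ be the values of $G$ at $z^k,z^{k+1/2},z^{k+1}$. Write the samples in \eqref{half}, \eqref{full}, \eqref{anchor} as $g+\xi$, $h+\zeta$, $\hat g$. Each of $\xi$, $\zeta$, $\hat g-g_+$ has mean zero given all earlier draws.

\smallskip
\emph{Step 1: the anchor.} By Young's inequality and the definitions of $c_{k+1}$ and $\gamma$,
\[
c_{k+1}\|\bar z^{k+1}-z^*\|^2\le c_k\|\bar z^k-z^*\|^2+t\gamma\|\hat g\|^2/K.
\]
Moving the anchor also contributes $-t\gamma\langle g_+,\hat g\rangle$ to the middle term of $U_{k+1}$. By (1) and (2), the average of $\|\hat g\|^2/K-\langle g_+,\hat g\rangle$ over $i_k^3$ is nonpositive. Hence
\begin{equation}\label{frozen}
\E_kU_{k+1}\le\E_k\big[a_{k+1}\|g_+\|^2+t\langle g_+,z^{k+1}-\bar z^k\rangle\big]+c_k\|\bar z^k-z^*\|^2.
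\end{equation}

\emph{Step 2: monotonicity.} The update \eqref{full} can be written in two ways:
\begin{align*}
t(z^{k+1}-z^k)&=\bar z^k-z^k-\alpha t(h+\zeta),\\
(t-1)(z^{k+1}-z^k)&=\bar z^k-z^{k+1}-\alpha t(h+\zeta).
\end{align*}
Take the inner product of the first with $(t-1)g$ and of the second with $tg_+$. Since $\langle g_+-g,z^{k+1}-z^k\rangle\ge0$, subtraction gives
\[
t\langle g_+,z^{k+1}-\bar z^k\rangle-(t-1)\langle g,z^k-\bar z^k\rangle\le\alpha t\langle(t-1)g-tg_+,h+\zeta\rangle.
\]
With \eqref{frozen}, Lemma \ref{steps} and $\E_k\langle g,\zeta\rangle=0$, this yields
\begin{equation}\label{drift}
\E_kU_{k+1}-U_k\le\E_k\big[\tfrac\alpha2Q-\alpha t^2\langle g_+,\zeta\rangle\big],
\end{equation}
where
\[
Q=t\big(t+\tfrac12\big)\|g_+\|^2-\big((t-1)(t-\tfrac12)+\tau\big)\|g\|^2+2t\langle(t-1)g-tg_+,h\rangle.
\]

\emph{Step 3: the parallelogram law.} Put $d=g_+-h$ and $u=g-h$. Collecting powers of $t$,
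\[
Q=t^2\big(\|d\|^2-\|u\|^2\big)+\tfrac t2\|d-u\|^2+t\langle g,d+u\rangle-\big(\tfrac12+\tau\big)\|g\|^2.
\]
Let $\nu=\frac1{2+4\tau}=\frac{1-q^2}{2(1+q^2)}$. By Young's inequality, the last two terms total at most $\nu t^2\|d+u\|^2$. The term before them is at most $\nu t^2\|d-u\|^2$, because $\nu\ge\frac14$ and $t\ge2$. The parallelogram law now gives
\begin{equation}\label{key}
Q\le t^2\big((1+2\nu)\|d\|^2-(1-2\nu)\|u\|^2\big)=\frac{2t^2}{1+q^2}\big(\|d\|^2-q^2\|u\|^2\big).
\end{equation}

\emph{Step 4: the noise.} Let $\ell=q\sqrt{\vartheta/2}\le q$, $\sigma_1^2=\Var(z^k)$ and $\sigma_2^2=\E_k\Var(z^{k+1/2})$. For a fixed point $z$ and a random vector $e$ of mean zero, \eqref{lip} gives
\begin{equation}\label{centering}
-\E\langle G(z-\alpha e),e\rangle=\E\langle G(z)-G(z-\alpha e),e\rangle\le\ell\,\E\|e\|^2.
\end{equation}
Applying this to $\xi$ and to $\zeta$, each time given the earlier draws, we get $-\E_k\langle h,\xi\rangle\le\ell\sigma_1^2$ and $-\E_k\langle g_+,\zeta\rangle\le\ell\sigma_2^2$. Since $z^{k+1}-z^{k+1/2}=\alpha(u+\xi-\zeta)$,
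\[
\E_k\|d\|^2\le\ell^2\big(\E_k\|u\|^2-2\E_k\langle h,\xi\rangle+\sigma_1^2+\sigma_2^2\big)
\le q^2\E_k\|u\|^2+\ell^2\big((1+2q)\sigma_1^2+\sigma_2^2\big).
\]
Insert these bounds and \eqref{key} into \eqref{drift}. The terms in $\|u\|^2$ cancel, leaving
\[
\E_kU_{k+1}-U_k\le\alpha t^2\Big[\frac{\ell^2(1+2q)}{1+q^2}\,\sigma_1^2+\Big(\ell+\frac{\ell^2}{1+q^2}\Big)\sigma_2^2\Big].
\]
Inside the bracket, the first coefficient is $\frac{\vartheta q}2\cdot\frac{q+2q^2}{1+q^2}\le\frac{\vartheta q}2$, because $q+q^2<1$. The second is at most $\vartheta q(\frac1{\sqrt2}+\frac14)<\vartheta q$, because $\frac q{1+q^2}\le\frac12$. As $t^2/2\le t(t-1)$, the right side is at most $\vartheta\alpha q\big(t(t-1)\sigma_1^2+t^2\sigma_2^2\big)=\vartheta W_k$.
\end{proof}

We can now prove the convergence theorem.

\begin{theorem}[Convergence of Stochastic Moving Anchor EAG-V]\label{main}
Assume (1), (2), (3) and $c_\infty\ge1/\alpha_\infty$. Then for every $k\ge0$,
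\begin{equation}\label{bound}
\E\|G(z^k)\|^2\le\frac{4\big[(\alpha_0R^2+c_0)\|z^0-z^*\|^2+\E\operatorname{sum}(k-1)\big]}{\alpha_\infty(k+1)(k+2)}.
\end{equation}
Under Condition \ref{decay}, the bracket is at most
\[
M=(\alpha_0R^2+c_0)\|z^0-z^*\|^2+\tfrac{\pi^2}3\alpha_0^2R(C_1+2C_2),
\]
and for each $\lambda>1$, with probability at least $1-1/\lambda$,
\begin{equation}\label{uniform}
\|G(z^k)\|^2\le\frac{4\lambda M}{\alpha_\infty(k+1)(k+2)}\qquad\text{for all }k\ge0.
\end{equation}
Without (3), the same statements hold with $\operatorname{sum}(k-1)$ and the last term of $M$ doubled.
\end{theorem}

\begin{proof}
Monotonicity gives $\langle G(z^k),z^k-z^*\rangle\ge0$. Using Young's inequality, and then $1/c_k\le\alpha_\infty\le\alpha_k$, we find
\begin{align}
U_k&\ge a_k\|G(z^k)\|^2+(k+1)\langle G(z^k),z^*-\bar z^k\rangle+c_k\|\bar z^k-z^*\|^2\notag\\
&\ge\Big(a_k-\frac{(k+1)^2}{4c_k}\Big)\|G(z^k)\|^2
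\ge\frac{\alpha_\infty}4(k+1)(k+2)\|G(z^k)\|^2,\label{lower}
\end{align}
since $(2k+3)-(k+1)=k+2$. Also $\tau_0\le\frac12$ gives $a_0\le\alpha_0$, so $U_0\le(\alpha_0R^2+c_0)\|z^0-z^*\|^2$. By Lemma \ref{descent}, $\E U_k\le U_0+\vartheta\,\E\operatorname{sum}(k-1)$, and \eqref{bound} follows.

By (1) and (2), $\Var(z)\le(C_G(z)-1)\|G(z)\|^2$. Condition \ref{decay} therefore gives
\[
W_j\le\omega_j:=\frac{2\alpha_0^2R(C_1+2C_2)}{(j+1)^2},
\]
and summing over $j$ bounds the bracket by $M$. Moreover, $X_k=U_k+\vartheta\sum_{j\ge k}\omega_j$ is a nonnegative supermartingale with $X_0\le M$. Ville's inequality \cite{Ville} states that $\mathbb{P}(\sup_kX_k\ge b)\le\E X_0/b$ for every nonnegative supermartingale and every $b>0$. Taking $b=\lambda M$ and using \eqref{lower} proves \eqref{uniform}.
\end{proof}

Letting $\lambda\to\infty$ shows that, under Condition \ref{decay}, $\|G(z^k)\|^2=O(1/k^2)$ almost surely.

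\subsection{Discussion}\label{discussion}
The argument of \cite{ACS25} uses the weight $A_k$ and multiplies the Lipschitz inequality by $A_k/q_k^2$. This brings in the variances with a coefficient of order $A_k$, whereas the theorem allows only order $q_kA_k$. The excess disappears there through two invalid steps. The first two terms of \cite[(4.28)]{ACS25} are taken to cancel, but their conditional mean is $-A_k\Var(z^k)$. In \cite[(4.43)]{ACS25}, a negative term is multiplied by $\beta_k<1$ in the course of a lower bound, although this increases it.

With the weight $a_k$, the multiplier is $\alpha_k(k+2)^2/(1+q_k^2)$, so the factor $q_k^2$ in the Lipschitz inequality remains available to damp the noise. Changing the weight costs nothing, because $k+\frac32$ is exactly what \eqref{lower} requires.

\section{A Counterexample to the Pathwise Bound}

This section is not needed for the proof of Theorem \ref{main}. It explains the form of its statement.

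\begin{proposition}\label{example}
There is an instance satisfying all hypotheses of Theorem \ref{main}, including Condition \ref{decay}, in which \eqref{bound} with both expectations removed fails with positive probability. This is so under either reading of (3).
\end{proposition}

\begin{proof}
We perturb a problem on which the deterministic bound is nearly attained. Noise of size $\varepsilon$ moves one sample path by order $\varepsilon$, but raises the bound only by order $\varepsilon^2$.

\smallskip
\emph{The instance.} Let $f(x_1,x_2,y)=\frac12x_2^2-x_1y$, so $N=3$ and $z^*=0$. In the coordinates $v=x_1+\mathrm{i}y$ and $w=x_2$ we have $G(v,w)=(\mathrm{i}v,w)$. For $\varepsilon>0$, take $z^0=(1,\varepsilon)$ and
\[
G_j(v,w)=\big(\mathrm{i}v+(j-2)\psi(w),\,w\big),\qquad\psi(w)=\min\{(w-\varepsilon/2)_+,\varepsilon\},\qquad j=1,2,3.
\]
Then $\Var(z)=\frac23\psi(w)^2\le\min\{\varepsilon^2,\|G(z)\|^2\}$. So (1) and (2) hold with $C_G=1+\Var/\|G\|^2$ and $C_G(0)=1$. Assumption (3) holds with $R_j=2$ and $R=\sqrt{12}$, or with $R=\sqrt6$ in the printed reading.

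\smallskip
\emph{The path.} Suppose that every index drawn in the first $k=\lfloor\pi/\alpha_0\rfloor$ iterations equals $1$. This event has positive probability. For the moment, keep the anchor at $z^0$ and put $c_0=1/\alpha_\infty$. Let $s_j=(j+1)\alpha_0$ and $p_j=s_jz^j$. The map $F(s,p)=sG_1(p/s)$ extends to a Lipschitz map on $[0,\infty)\times\mathbb{R}^3$. By \eqref{half}, \eqref{full} and Lemma \ref{steps},
\[
p_{j+1}=p_j+\alpha_0\big(z^0-F(s_j,p_j)\big)+O\big(\alpha_0^2(1+\|p_j\|)\big).
\]
This is a consistent Euler scheme. As $\alpha_0\to0$ we therefore have $p_k\to p(\pi)$, where $p'=z^0-F(s,p)$ and $p(0)=0$. The components of $p$ satisfy
\[
p_w=\varepsilon(1-e^{-s}),\qquad p_v'=1-\mathrm{i}p_v+\varepsilon\chi(s),\qquad\text{where }\chi(s)=(1-e^{-s}-s/2)_+.
\]
Hence $|\operatorname{Im}p_v(\pi)|=\int_0^\pi(1+\varepsilon\chi(s))\sin s\,ds=2+b\varepsilon$, with $b>0$ independent of $\varepsilon$. Since $\|G(z)\|=\|z\|$, the limit of $\|G(z^k)\|^2$ is at least $(2+b\varepsilon)^2/\pi^2$.

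On the other hand, $\operatorname{sum}(k-1)\le2\alpha_0^2R(k+1)^3\varepsilon^2$. The right side of \eqref{bound} thus has upper limit at most $4(1+\varepsilon^2+2\pi^3R\varepsilon^2)/\pi^2$. Choosing $\varepsilon$ small, and then $\alpha_0$ small, gives a strict violation.

Now let the anchor move, with $\delta_j=2^{-j}\delta$ and $c_\infty=1/\alpha_\infty$. As $\delta\to0$ we have $\tilde\gamma_j\to0$ and $c_0\to1/\alpha_\infty$. By continuity, the violation at step $k$ persists for small $\delta>0$.

\smallskip
\emph{Condition \ref{decay}.} The $w$-coordinates of the iterates are not random. They agree with those of the run that has the same parameters and $G_1=G_2=G_3=G$. Applying \eqref{bound} to that run gives $w^j\to0$, and then $w^{j+1/2}=(w^{j+1}-\alpha_jw^j)/(1-\alpha_j)\to0$. So from some fixed iteration on, $C_G=1$ at every iterate and half-iterate of every path. The earlier iterates take finitely many values, so suitable $C_1,C_2$ exist.
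\end{proof}

\section{Conclusion}

A change in one weight of the Lyapunov functional gives a short proof of the accelerated rate for stochastic moving anchor EAG-V, both in expectation and almost surely. It would be interesting to know whether a similar change helps with the moving anchor Popov schemes, whose convergence is left open in \cite{ACS25}.

\end{document}
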